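# Sleeved CoClustering Below Factor Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sleeve-width of a submatrix is twice its max-norm distance from the matrices with entries $R_i+C_j$. Melkman and Shaham gave an algorithm that finds a large submatrix, or coCluster, at the price of doubling the sleeve-width. We ask when this factor 2 can be lowered, and how many rows and columns must be given up in return. Both answers are step functions.

Suppose that deleting a total of $k$ rows and columns leaves sleeve-width $w$. For every fixed integer $q\ge1$ and fixed $\varepsilon>0$, we reach sleeve-width $(\frac{2q}{2q-1}+\varepsilon)w$ with at most $(q+\varepsilon)k$ deletions, in polynomial time. Under the Unique Games Conjecture, it is NP-hard to reach any factor below $\frac{2q}{2q-1}$ with $(q+1-\varepsilon)k$ deletions.

Suppose instead that a coCluster of sleeve-width $w$ covers fixed fractions $\rho,\sigma<1$ of the rows and columns, and that any coCluster covering constant fractions is an acceptable output. Assuming the Small Set Expansion Hypothesis and P ≠ NP, we determine the infimum of the factors achievable in polynomial time, except on the boundaries between steps. Its values are $\infty,2,\frac32,\frac43,\dots$

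**Keywords:** coclustering, sleeve-width, outliers, bicriteria approximation, hardness of approximation.

## 1. DESCRIPTION OF THE PROBLEM

Let $A$ be an $m\times n$ matrix, for instance the logarithms of the expression levels of $m$ genes in $n$ samples. A coCluster is a pair $(I,J)$, where $I$ is a set of rows and $J$ a set of columns. If the genes in $I$ follow one regulator throughout the samples in $J$, their entries should be close to sums $R_i+C_j$. Melkman and Shaham [12] measure closeness by the largest error.

*Definition 1.* The *sleeve-width* of $(I,J)$ is
$$sw(I,J)=2\min_{R,C}\ \max_{i\in I,\,j\in J}|A_{i,j}-R_i-C_j|, \tag{1}$$
or 0 if $I$ or $J$ is empty. The vectors $R,C$ are called *profiles*. As in [12], a coCluster *of sleeve-width* $w$ is one with $sw(I,J)\le w$.

*Definition 2.* A *line* is a row or a column. A *$(\rho,\sigma)$-coCluster* has $|I|\ge\rho m$ and $|J|\ge\sigma n$. The least number of lines omitted by a coCluster of sleeve-width $w$ is denoted $del(A,w)$.

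An algorithm has *stretch* $\alpha$ if it returns a coCluster of sleeve-width $\alpha w$ when competing with coClusters of sleeve-width $w$. The algorithm RSLEEVE of [12] has stretch 2. On the original scale, this turns a tolerated fold-change into its square. A user may prefer a narrower sleeve even if it holds fewer genes or samples, and our question is what can be offered to such a user.

The answer depends on the following quantities. Throughout, data and parameters are rational, and only $A$ and $w$ are part of the input.

*Definition 3.* For an integer $t\ge2$, let
$$\alpha_t=\frac{t}{t-1},\qquad \Delta_t(a,b)=\lceil t/2\rceil\max(a,b)+\lfloor t/2\rfloor\min(a,b).$$
When $\rho$ and $\sigma$ are given, $\Delta_t$ abbreviates $\Delta_t(1-\rho,1-\sigma)$.

Our first result concerns the number of lines lost. Stretch $\alpha_{2q}+\varepsilon$ can be reached in polynomial time while omitting at most $(q+\varepsilon)\,del(A,w)$ lines (Theorem 2.4). Under the Unique Games Conjecture (UGC) [9], it is NP-hard to reach stretch below $\alpha_{2q}$ while omitting at most $(q+1-\varepsilon)\,del(A,w)$ lines (Theorem 3.2). Thus, given UGC and P ≠ NP, the approximation threshold at stretch $\alpha>1$ is
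$$\left\lceil \frac{\alpha}{2\alpha-2}\right\rceil$$
whenever the fraction is not itself an integer. A proof of UGC has recently been announced [14]; we keep it as a stated hypothesis.

Our second result concerns the least stretch at which anything sizeable can be found. Suppose $A$ contains a $(\rho,\sigma)$-coCluster of sleeve-width $w$, with $0<\rho,\sigma<1$, and we ask only for constant fractions of the rows and columns. Stretch $\alpha_t+\varepsilon$ is achievable when $\Delta_t<1$ (Theorem 2.3). Under the Small Set Expansion Hypothesis (SSEH) [16], stretch below $\alpha_t$ is NP-hard when $\Delta_{t+1}>1$, and every finite stretch is NP-hard when $\rho+\sigma<1$ (Theorem 3.5).

Table 1 shows the case $\sigma=\rho$, together with the variant in which all columns must be kept. We do not settle the boundary cases $\Delta_t=1$, nor whether the $\varepsilon$'s can be removed.

**Table 1: Infimum of the stretches at which a coCluster of linear size can be found in polynomial time. The lower bounds assume P ≠ NP and the hypothesis shown.**

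| range of $\rho$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ |
|---|---|---|---|---|---|
| $\sigma=\rho$ (SSEH) | $\infty$ | 2 | 3/2 | 4/3 | 5/4 |
| $\sigma=1$, all columns kept (UGC) | 2 | 4/3 | 6/5 | 8/7 | 10/9 |

The main idea is to regard the noise in the unknown coCluster as the payoff matrix of a zero-sum game. Averaging with its optimal strategies gives estimates of the two profiles whose combined error is bounded just as a single noise entry is. A test on $t-1$ entries therefore suffers the noise of $t$ entries, which accounts for the ratio $t/(t-1)$.

Section 2 presents and analyzes the algorithm, and section 3 proves the lower bounds. Section 4 supplies the facts about cycles that both use. The constants in the running time are very large, and we make no claim of practical efficiency.

The closest earlier work is [12], which builds on the projective clustering algorithm of Procopiuc, Jones, Agarwal and Murali [15]. Both have stretch 2, as does the extension to lagged patterns by Shaham, Sarne and Ben-Moshe [17]. The guarantee of [12] applies to a coCluster that maximizes the *rating* $|I|\beta^{-|J|}$ and has small discriminating sets. That is why it can handle small $\rho$ and $\sigma$. We assume no such structure, but we also show that, under UGC, the factor 2 is optimal in that setting for $\rho<\frac12$ (Corollary 3.3).

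Wang, Wang, Yang and Yu [19] enumerate related clusters in exponential time. Ciaperoni, Gionis and Mannila [5] bound the max-norm error of near-rank-one submatrices found with a maximum biclique subroutine. Bhaskara and Kumar [3] give bicriteria algorithms for low-rank approximation with outlying columns, in other norms. We know of no earlier polynomial-time guarantee for sleeved coClusters with stretch below 2.

Several of our tools are borrowed. The matrix $B$ below is a weighted form of the residue of Cheng and Church [4]. Minimax over distributions of bounded density is familiar from the hard-core lemma [7], and sampling from optimal strategies is due to Althöfer [2] and to Lipton and Young [10]. The outer loop is a relaxation method in the sense of Motzkin and Schoenberg [13]. The complementary thresholds in Theorem 2.4 follow Lovász's rounding for partite hypergraphs, cf. [1]. The lower bounds start from theorems of Svensson [18] and Manurangsi [11].

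## 2. FINDING NARROW COCLUSTERS

### 2.1 The algorithm

Form a digraph whose vertices are the lines. For each row $i$ and column $j$, it has an arc $i\to j$ of weight $A_{i,j}$ and an arc $j\to i$ of weight $-A_{i,j}$. Subtracting a matrix $(R_i+C_j)$ from $A$ changes the weight of no cycle. For nonempty $I,J$ we have the classical formula
$$sw(I,J)=2\cdot(\text{largest mean arc weight of a cycle in } I\cup J), \tag{2}$$
whose proof is recalled in section 4.

The algorithm has parameters $t\ge2$, $0<\varepsilon\le1$ and $0<\zeta\le\frac14$. Put
$$\tau=\frac w2,\qquad h=\left\lceil\frac6\varepsilon\right\rceil,\qquad d=\left\lceil\frac{128}{\varepsilon^2}\ln\frac{24h}{\zeta}\right\rceil,\qquad T=\left\lceil\frac{2ht}{\zeta^3}\right\rceil .$$

*Definition 4.* A cycle is *heavy* if it has at most $2h$ lines and its mean arc weight exceeds $(\alpha_t+\varepsilon/2)\tau$. A *window* of a cycle is a sequence of $t$ consecutive lines on it, going around more than once if necessary. The weight of a window is the total weight of its $t-1$ arcs.

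By (2), every heavy cycle contains a line outside the coCluster we seek. The following procedure tries to locate such a line to within one window. For probability distributions $\mu$ on rows and $\nu$ on columns, write $A(i,\nu)$, $A(\mu,j)$ and $A(\mu,\nu)$ for the corresponding averages of entries.

**Procedure SELECT.** The input is a nonempty family $F$ of heavy cycles, no two of which share a line.

1. Draw $d$ rows and $d$ columns, independently and uniformly, from those on the cycles of $F$. Let $\hat\mu$ and $\hat\nu$ be their empirical distributions.
2. Set $B_{i,j}=A_{i,j}-A(i,\hat\nu)-A(\hat\mu,j)+A(\hat\mu,\hat\nu)$.
3. If $t$ is even, all windows are *admissible*. If $t$ is odd, toss one fair coin to decide whether the admissible windows are those starting at a row or those starting at a column.
4. From each cycle output an admissible window of largest weight, with weights computed from $B$.

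The main algorithm, shown in Figure 1, is given budgets $k_R$ and $k_C$ for the numbers of omitted rows and columns. Put $k=k_R+k_C$. The algorithm maintains a score $x_u$ for each line $u$, and keeps the vector of scores in the polytope
$$K=\Big\{x\ge0:\ \sum_{\text{rows } i}x_i\le k_R,\ \sum_{\text{columns } j}x_j\le k_C\Big\}.$$

```
Algorithm NARROW
 1: x ← 0;
 2: loop T times
 3:    choose thresholds a, b ≥ 0 with Δ_t(a,b) ≤ 1 − 2ζ;
 4:    I ← {i : x_i ≤ a};  J ← {j : x_j ≤ b};  F ← ∅;
 5:    while sw(I,J) > (α_t + ε)w do
 6:       find a heavy cycle in (I,J), add it to F,
          and remove its lines from (I,J);
 7:    if 2h|F| ≤ ζk then return (I,J);
 8:    y ← indicator vector of the lines in the windows SELECT(F);
 9:    x ← the point of K nearest to x + (ζ/t)y;
10: end loop
11: report failure;
```
**Figure 1: Algorithm for finding narrow coClusters**

*Implementation notes.*

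1. The rule used in step 3 depends on the application. Two rules are given in subsection 2.2.
2. Steps 5 and 6 take polynomial time, by Lemma 4.1.
3. Step 9 is a Euclidean projection. It subtracts a common amount from the row scores and another from the column scores, truncating at zero. The amounts are found by sorting.

### 2.2 Analysis of the algorithm

The central fact is that, with probability bounded below independently of $m$ and $n$, almost every selected window contains a line outside the coCluster.

**LEMMA 2.1.** *Let $(I^*,J^*)$ be a coCluster of sleeve-width $w$, and let $N=|F|$. With probability at least $p=\frac14\big(\frac{\zeta}{4h}\big)^{2d}$, at most $\zeta N$ of the windows output by SELECT lie entirely in $I^*\cup J^*$.*

PROOF. Cycles have the same weight in $B$ as in $A$. The admissible windows of a cycle cover all its arcs equally often, so their average weight is $t-1$ times the mean arc weight of the cycle. Hence every selected window has $B$-weight strictly greater than
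$$(t-1)(\alpha_t+\varepsilon/2)\tau\ \ge\ (t+\varepsilon/2)\tau. \tag{3}$$

Let $I_0\subseteq I^*$ and $J_0\subseteq J^*$ consist of the lines of the coCluster that lie on cycles of $F$. The selected windows are disjoint, and each contains a row and a column. So the conclusion always holds if $|I_0|\le\zeta N$ or $|J_0|\le\zeta N$. Assume that both sets are larger.

On $I_0\times J_0$ write $A_{i,j}=R_i+C_j+E_{i,j}$, with $|E_{i,j}|\le\tau$. Call a distribution on $I_0$ or $J_0$ *flat* if no line has probability above $4/(\zeta N)$. The flat distributions on each side form a nonempty compact convex set. By the minimax theorem there are flat $\mu$ and $\nu$ such that, with $v=E(\mu,\nu)$,
$$E(\mu',\nu)\le v\le E(\mu,\nu')\qquad\text{for all flat }\mu',\nu'.$$

Call $i\in I_0$ *exceptional* if $E(i,\nu)>v$, and $j\in J_0$ exceptional if $E(\mu,j)<v$. There are fewer than $\zeta N/4$ exceptional rows, since otherwise the uniform distribution on them would be a flat $\mu'$ with $E(\mu',\nu)>v$. The same bound holds for columns. All other $i\in I_0$ and $j\in J_0$ satisfy
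$$-\tau\le E(i,\nu)\le v\le E(\mu,j)\le\tau. \tag{4}$$

Given a sample of $d$ rows of $I_0$ and $d$ columns of $J_0$, call $i\in I_0$ *deviant* if $|E(i,\hat\nu)-E(i,\nu)|>\varepsilon\tau/8$. Define deviant columns in the same way. Call the sample *good* if at most $\zeta N/2$ lines are deviant and
$$|E(\hat\mu,\hat\nu)-v|\le\varepsilon\tau/4. \tag{5}$$

Suppose for the moment that the sample is drawn from $\mu$ and $\nu$. By Hoeffding's inequality, a given line is deviant with probability at most
$$\kappa=2e^{-d\varepsilon^2/128}\le\frac{\zeta}{12h}.$$
There are at most $2hN$ lines in $I_0\cup J_0$. By Markov's inequality, more than $\zeta N/2$ of them are deviant with probability at most $4h\kappa/\zeta\le\frac13$. Next apply Hoeffding's inequality to $E(\mu,\hat\nu)-v$ and, conditionally on $\hat\nu$, to $E(\hat\mu,\hat\nu)-E(\mu,\hat\nu)$. This shows that (5) fails with probability at most $2\kappa\le\frac16$. So the sample is good with probability at least $\frac12$.

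A particular ordered sample has probability at most $(4/(\zeta N))^{2d}$ in this experiment, and at least $(hN)^{-2d}$ in SELECT. Therefore SELECT draws a good sample with probability at least $2p$. For odd $t$ we require in addition that the coin chooses rows if $v\le0$, and columns if $v>0$. These events occur together with probability at least $p$, and we now assume them.

Because the sample lies in the coCluster, the profiles cancel from $B$. On $I_0\times J_0$ we have
$$B_{i,j}=E_{i,j}-r_i-c_j,\qquad r_i=E(i,\hat\nu)-E(\hat\mu,\hat\nu),\qquad c_j=E(\hat\mu,j).$$
Consider an admissible window inside $I_0\cup J_0$ with no exceptional or deviant line. The terms $r_i,c_j$ of its interior lines cancel. Its $B$-weight is therefore its $E$-weight, which is at most $(t-1)\tau$, plus a contribution from its two ends.

- If $t$ is even, the ends are a row $i$ and a column $j$, and they contribute $\pm(r_i+c_j)$. By (4), the number $E(i,\nu)+E(\mu,j)-v$ lies between $E(i,\nu)$ and $E(\mu,j)$, hence in $[-\tau,\tau]$. It differs from $r_i+c_j$ by at most $\varepsilon\tau/2$.
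- If $t$ is odd and $v\le0$, the ends are rows $i,i'$, and they contribute $\pm(r_i-r_{i'})$. Both $E(i,\nu)$ and $E(i',\nu)$ lie in $[-\tau,0]$, so $|r_i-r_{i'}|\le\tau+\varepsilon\tau/4$.
- If $t$ is odd and $v>0$, the ends are columns $j,j'$, and they contribute $\pm(c_j-c_{j'})$. Both $E(\mu,j)$ and $E(\mu,j')$ lie in $[0,\tau]$, which gives the same bound.

In every case the $B$-weight is at most $(t+\varepsilon/2)\tau$, so by (3) the window is not selected. Each selected window inside the coCluster thus contains an exceptional or deviant line. There are at most $\zeta N$ such lines, and the selected windows are disjoint. □

**THEOREM 2.2.** *Any coCluster returned by NARROW is of sleeve-width $(\alpha_t+\varepsilon)w$. Besides the rows with $x_i>a$ and the columns with $x_j>b$, it omits at most $\zeta k$ lines.*

*If some coCluster of sleeve-width $w$ omits at most $k_R$ rows and $k_C$ columns, then NARROW returns a coCluster with probability at least $p^T$, whatever rule is used in step 3.*

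PROOF. The first two assertions follow from steps 5 and 7.

For the last, let $z\in K$ be the indicator vector of the lines omitted by the given coCluster. Consider an iteration that reaches step 8, so that $N=|F|>\zeta k/(2h)$. Call it *successful* if the event of Lemma 2.1 occurs. In that case
$$\langle y,z\rangle\ge(1-\zeta)N.$$
A window has at most $\lceil t/2\rceil$ lines of one kind and $\lfloor t/2\rfloor$ of the other, and none of their scores exceeds its threshold. Hence
$$\langle y,x\rangle\le\Delta_t(a,b)N\le(1-2\zeta)N,\qquad \|y\|^2\le tN.$$
Projection onto $K$ does not increase the distance to $z$. So after a successful iteration, the new score vector $x'$ satisfies
$$\|x'-z\|^2\le\|x-z\|^2-\frac{2\zeta}{t}\langle y,z-x\rangle+\frac{\zeta^2}{t^2}\|y\|^2\le\|x-z\|^2-\frac{\zeta^2N}{t}.$$
The decrease exceeds $\zeta^3k/(2ht)\ge k/T$. Initially $\|x-z\|^2\le k$, so there cannot be $T$ successful iterations. Conditionally on the past, each iteration returns or is successful with probability at least $p$. The bound $p^T$ follows. □

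NARROW makes only a constant number of random choices, each among at most $m+n$ possibilities. Trying them all gives a deterministic polynomial-time algorithm, which we use in the next two theorems.

**THEOREM 2.3.** *Fix $0<\rho,\sigma<1$ and $t\ge2$ with $\Delta_t<1$. Fix $0<\varepsilon<1-\Delta_t$, and put $\gamma=1-\Delta_t-\varepsilon$. If $A$ contains a $(\rho,\sigma)$-coCluster of sleeve-width $w$, then a $(\gamma,\gamma)$-coCluster of sleeve-width $(\alpha_t+\varepsilon)w$ can be found in polynomial time.*

PROOF. Repeating a line does not affect sleeve-width. Replace each row by $n$ copies and each column by $m$ copies, obtaining an $M\times M$ matrix with $M=mn$. From a coCluster of this matrix we get one of $A$ by keeping every line that has a surviving copy. Its sleeve-width is the same, and its fractions of rows and columns are no smaller.

Run NARROW on the square matrix with $\zeta=\varepsilon/5$, $k_R=(1-\rho)M$, $k_C=(1-\sigma)M$, and the fixed thresholds
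$$a=\frac{(1-2\zeta)(1-\rho)}{\Delta_t},\qquad b=\frac{(1-2\zeta)(1-\sigma)}{\Delta_t}.$$
These satisfy $\Delta_t(a,b)=1-2\zeta$. The number of rows with $x_i>a$ is at most
$$\frac{k_R}{a}=\frac{\Delta_tM}{1-2\zeta}\le(\Delta_t+4\zeta)M.$$
Also $k\le\Delta_tM<M$. By Theorem 2.2, at most $(\Delta_t+5\zeta)M=(1-\gamma)M$ rows are omitted. The same calculation applies to the columns. □

**THEOREM 2.4.** *Fix an integer $q\ge1$ and $0<\varepsilon\le1$. Given any $A$ and $w\ge0$, a coCluster of sleeve-width $(\alpha_{2q}+\varepsilon)w$ that omits at most $(q+\varepsilon)\,del(A,w)$ lines can be found in polynomial time.*

PROOF. Take $t=2q$ and $\zeta=\varepsilon/(5q)$. Run NARROW for all integer budgets $0\le k_R\le m$ and $0\le k_C\le n$, and keep the best output. It suffices to analyze the budgets of an optimal solution, for which $k=del(A,w)$.

Since $\Delta_{2q}(a,b)=q(a+b)$, step 3 may use any $a,b\ge0$ whose sum is $s=(1-2\zeta)/q$. Choose the pair for which the fewest scores exceed their threshold; it can be found by sorting. If $a$ were uniform in $[0,s]$, then $b$ would be too, and each line $u$ would exceed its threshold with probability at most $x_u/s$. The best pair therefore excludes at most $k/s\le q(1+4\zeta)k$ lines. By Theorem 2.2, the output omits at most $(q+4q\zeta+\zeta)k\le(q+\varepsilon)k$ lines. □

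### 2.3 Running time

The deterministic version examines at most $(2(mn)^d)^T$ outcomes of the random choices. Alternatively, $\lceil p^{-T}\rceil$ independent runs succeed with probability at least $\frac12$. For both theorems, this Monte Carlo version takes time $2^{\mathrm{poly}(t/\varepsilon)}$ times a polynomial in the input size whose degree is an absolute constant.

### 2.4 Extensions

1. Theorem 2.4 also holds when lines have positive integer costs, given in unary, and the total cost of the omitted lines is minimized. Replace each line by as many copies as its cost, and keep a line if one of its copies survives.

2. Giving each row cost 1 and each column cost $(q+1)m+1$ forces the algorithm to keep all columns. Hence, if $A$ contains a $(\rho,1)$-coCluster of sleeve-width $w$, we obtain stretch $\alpha_{2q}+\varepsilon$ on all columns and at least $(1-(q+\varepsilon)(1-\rho))m$ rows. For $\rho>1-1/q$ and small $\varepsilon$ this is a positive fraction, which gives the upper bounds in the second row of Table 1. This version can be run after RSLEEVE has identified the columns.

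## 3. LOWER BOUNDS

Both reductions produce matrices with entries in $\{-1,0,1\}$. Since sleeve-width is computable in polynomial time, hardness of distinguishing the two kinds of instance implies hardness of finding the coClusters in question.

### 3.1 The number of omitted lines

We use the following part of Svensson's theorem [18, Theorem 1.1]. *Assume UGC, and fix an integer $q\ge1$ and $\eta>0$. For acyclic digraphs on $m$ vertices, it is NP-hard to distinguish these cases:*

- *Yes: some set of at least $(1-\eta)\frac{q}{q+1}m$ vertices contains no directed path on $q+1$ vertices.*
- *No: every set of at least $\eta m$ vertices contains a directed path on at least $m^{1-\eta}$ vertices.*

For an acyclic digraph $G$, let $A$ have one row for each vertex. Give it one column for each arc, with $+1$ at the tail, $-1$ at the head, and zeros elsewhere. Append the $m$ columns of the identity matrix.

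**LEMMA 3.1.** *Let $J$ be the set of all columns, and let $I$ be a nonempty set of vertices whose longest directed path has $\ell$ vertices. Then $sw(I,J)\le2-1/\ell$, with equality if $\ell\ge2$.*

PROOF. Optimizing each $C_j$ in (1) gives
$$sw(I,J)=\min_R\ \max_{i,i'\in I,\ j\in J}\ (A_{i,j}-A_{i',j}-R_i+R_{i'}). \tag{6}$$
Let $\ell R_i$ be the number of arcs on the longest path in $I$ that starts at $i$. If $A_{i,j}-A_{i',j}=2$, then $j$ is the arc from $i$ to $i'$, and so $R_i-R_{i'}\ge1/\ell$. Otherwise $A_{i,j}-A_{i',j}\le1$, while $R_{i'}-R_i\le1-1/\ell$. This proves the upper bound.

Now let $i_1,\dots,i_\ell$ be a path with $\ell\ge2$. Take the terms of (6) given by its $\ell-1$ arcs, and also the term with $i=i_\ell$, $i'=i_1$ and $j$ the identity column of $i_\ell$. For every $R$, these $\ell$ terms sum to $2\ell-1$. □

**THEOREM 3.2.** *Assume UGC. Fix an integer $q\ge1$, a stretch $1\le\alpha<\alpha_{2q}$, and $0<\varepsilon<1$. The following tasks are NP-hard.*

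*(a) Find a coCluster of sleeve-width $\alpha w$ that omits at most $(q+1-\varepsilon)\,del(A,w)$ lines.*

*(b) For fixed $\rho$ with $\varepsilon\le\rho<q/(q+1)$, given that $A$ contains a $(\rho,1)$-coCluster of sleeve-width $w$, find an $(\varepsilon,1)$-coCluster of sleeve-width $\alpha w$.*

PROOF. Use the matrix above with every column repeated $m$ times. Set $w=2-1/q$, so that $\alpha w<2$. We may assume that $m$ is large.

In the Yes case, Lemma 3.1 gives a coCluster of sleeve-width $w$ with all columns and at least $(1-\eta)\frac q{q+1}m$ rows. In particular, $del(A,w)\le(\frac1{q+1}+\eta)m$.

In the No case, every coCluster with at least $\eta m$ rows and a copy of each column has
$$sw(I,J)\ge2-m^{\eta-1}>\alpha w. \tag{7}$$
So every coCluster of sleeve-width $\alpha w$ omits at least $(1-\eta)m$ lines.

Both parts follow by taking $\eta$ small enough. □

**COROLLARY 3.3.** *Assume UGC. Fix $0<\beta<1$, $0<\rho<\frac12$, $1\le\alpha<2$ and $0<c\le1$. It is NP-hard to find a coCluster of sleeve-width $\alpha w$ whose rating $|I|\beta^{-|J|}$ is at least $c$ times the best rating at sleeve-width $w$. This holds even when the best-rated coCluster has all columns and at least $\rho m$ rows.*

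PROOF. Use the preceding construction with $q=1$ and $\eta<\min(c\rho,1-2\rho)$. In the Yes case the best rating is at least $\rho m\beta^{-n}$.

A coCluster missing all $m$ copies of some column has rating at most $m\beta^{m-n}$, which is below $c\rho m\beta^{-n}$ for large $m$. So in the Yes case a best-rated coCluster has a copy of each column. Further copies do not change its sleeve-width, so it has all columns, and hence at least $\rho m$ rows.

Any coCluster with rating at least $c\rho m\beta^{-n}$ has a copy of each column and at least $c\rho m$ rows. In the No case it satisfies (7). □

The Yes instances meet the hypotheses of [12, Theorem 2.3], because a discriminating set has no column to exclude. RSLEEVE therefore achieves stretch 2 on them with no loss of rating.

### 3.2 CoClusters of linear size

When the output may drop most of the columns as well, a different construction is needed. We start from Manurangsi's result [11, Lemma 4]. *Assume SSEH, and fix $\delta>0$. For hypergraphs, it is NP-hard to distinguish these cases:*

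- *Yes: the vertices can be split into two halves, each of which contains at least a $(\frac12-\delta)$-fraction of the hyperedges.*
- *No: every set of at most half the vertices contains at most a $\delta$-fraction of the hyperedges.*

As in [11], we pass to the intersection relation on hyperedges. We then take a power of it to produce cyclic labels, which play the same role as the labels in Svensson's reduction.

*Definition 5.* A relation on a finite set is *$\delta$-mixing* if, for any two subsets $Y,Y'$ of density greater than $\delta$, some element of $Y$ is related to some element of $Y'$.

Equivalently, every set of density greater than $\delta$ reaches all but at most a $\delta$-fraction of the elements.

**LEMMA 3.4.** *The coordinatewise product of two $\delta$-mixing relations is $3\delta$-mixing.*

PROOF. Let $Y\subseteq X_1\times X_2$ have density greater than $3\delta$. Let $H$ consist of the elements of $X_1$ whose fiber in $Y$ has density greater than $\delta$. Then $H$ has density greater than $2\delta$.

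For $z_2\in X_2$, let $H(z_2)$ consist of the elements of $H$ whose fiber reaches $z_2$. Each element of $H$ belongs to $H(z_2)$ for all but a $\delta$-fraction of the $z_2$. By Markov's inequality, $|H(z_2)|\ge|H|/2$ for all but a $2\delta$-fraction of the $z_2$. For each such $z_2$, the set $H(z_2)$ has density greater than $\delta$, so it reaches all but a $\delta$-fraction of $X_1$. Hence $Y$ reaches all but a $3\delta$-fraction of $X_1\times X_2$. □

**THEOREM 3.5.** *Assume SSEH. Fix $0<\rho,\sigma,\eta<1$ and an integer $t\ge1$ with $\Delta_{t+1}>1$. For matrices with entries in $\{-1,0,1\}$, it is NP-hard to distinguish these cases:*

- *Yes: some $(\rho,\sigma)$-coCluster has $sw(I,J)\le2(t-1)/t$.*
- *No: every $(\eta,\eta)$-coCluster has $sw(I,J)=2$.*

PROOF. By transposition we may assume $\rho\le\sigma$. For a prime $P$, put
$$a=\lfloor(1-\rho)P\rfloor-1,\qquad b=\lfloor(1-\sigma)P\rfloor-1.$$
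Since $\Delta_{t+1}>1$, we can fix $P$ so large that $a,b\ge1$, that $2(2/3)^P\le1/(2P)$, and that
$$\left\lceil\tfrac{t+1}2\right\rceil a+\left\lfloor\tfrac{t+1}2\right\rfloor b\ge P. \tag{8}$$
Then fix $0<\delta\le1/(4P^2)$ with $3^P\delta<\eta/2$, and an integer $r$ with $2^r\ge\delta^{-2}$.

*The matrix.* Let $\Omega$ be the collection of hyperedges of a hypergraph as above. For $e,f\in\Omega^P$, write $e\sim f$ if the hyperedges in each coordinate intersect. Let $S$ denote the cyclic shift of the $P$ coordinates.

Index both rows and columns by $\Omega^P\times\mathbb F_2^r$. The entry in row $(e,g)$ and column $(f,g')$ is
$$\begin{cases}+1&\text{if }\langle g,g'\rangle=0\text{ and }S^ae\sim f,\\ -1&\text{if }\langle g,g'\rangle=1\text{ and }S^bf\sim e,\\ 0&\text{otherwise.}\end{cases}$$
The matrix has polynomial size. Call an arc of its digraph *tight* if it has weight 1. An entry $+1$ gives a tight arc from its row to its column, and an entry $-1$ gives one in the other direction.

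*The No case.* A family of hyperedges of density greater than $\delta$ covers more than half the vertices. So intersection is a $\delta$-mixing relation on $\Omega$.

The Hadamard matrix $((-1)^{\langle g,g'\rangle})$ has spectral norm $2^{r/2}$, so each of its constant submatrices has at most $2^r\le\delta^24^r$ entries. Hence the relations $\langle g,g'\rangle=0$ and $\langle g,g'\rangle=1$ are both $\delta$-mixing. By Lemma 3.4, and because $S$ is a bijection, the tight arcs in each direction form a $3^P\delta$-mixing relation.

Let $(I,J)$ be an $(\eta,\eta)$-coCluster, and suppose its tight arcs form no cycle. Order its lines so that all its tight arcs go forward. Take the shortest initial segment that contains at least half of one of $I$ and $J$. At least half of the other lies after this segment. These two sets have density at least $\eta/2>3^P\delta$, so some tight arc goes backward, a contradiction. There is therefore a cycle of mean weight 1, the largest possible, and (2) gives $sw(I,J)=2$.

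*The Yes case.* Suppose every coordinate of $e\in\Omega^P$ lies within one of the two halves of the vertex set. Recording which half gives a binary word of length $P$. Call $e$ *labelled* if this word exists and is not constant. At most a $2\delta$-fraction of the hyperedges lies in neither half, and each half contains at most a $(\frac12+\delta)$-fraction. So the fraction of unlabelled tuples is at most
$$2P\delta+2(2/3)^P\le1/P.$$

As $P$ is prime, a nonconstant word has $P$ distinct cyclic shifts. Choose a representative of each orbit. For labelled $e$, let $\theta(e)\in\{0,\dots,P-1\}$ be the number of shifts taking the representative to the word of $e$. Then $\theta(Se)\equiv\theta(e)+1\pmod P$, so all labels are equally frequent. Labelled tuples with $e\sim f$ have the same word, and hence the same label.

Give each line the label of its tuple, if it has one. Let $I$ be the set of rows with label at most $P-1-a$, and $J$ the set of columns with label at most $P-1-b$. The density of $I$ is at least
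$$(1-1/P)(1-a/P)\ge1-(a+1)/P\ge\rho,$$
and likewise the density of $J$ is at least $\sigma$.

From now on consider only tight arcs within $I\cup J$. Such an arc raises the label by $a$ if it leaves a row, and by $b$ if it leaves a column. By the choice of $I$ and $J$, no reduction modulo $P$ occurs, and the last line of a walk still has room for its own increment. So a tight walk through $\ell_R$ rows and $\ell_C$ columns satisfies
$$\ell_Ra+\ell_Cb\le P-1.$$
By (8), a tight walk starting at a row has at most $t$ lines. If $t$ is odd, the same holds for walks starting at a column, since $t+1$ consecutive lines include equally many of each kind.

Define the *value* of a tight walk to be its number of arcs, plus 1 if $t$ is even and the walk ends at a row. Let $\pi(u)$ be the largest value of a tight walk starting at the line $u$, the walk with no arcs included. Then $\pi$ drops by at least 1 along each tight arc.

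If $t$ is odd, $0\le\pi\le t-1$. If $t$ is even, a walk from a row to a row has an odd number of lines, hence at most $t-1$. So in that case $1\le\pi(i)\le t-1$ for rows, and consequently $0\le\pi(j)\le t$ for columns. In both cases
$$|\pi(i)-\pi(j)|\le t-1\qquad(i\in I,\ j\in J).$$

Take the profiles $R_i=\pi(i)/t$ and $C_j=-\pi(j)/t$. Then $|R_i+C_j|\le1-1/t$ throughout $I\times J$. Moreover $R_i+C_j\ge1/t$ where $A_{i,j}=1$, and $R_i+C_j\le-1/t$ where $A_{i,j}=-1$. Every residual thus has absolute value at most $1-1/t$, and $sw(I,J)\le2(t-1)/t$. □

*Remark:* For $t\ge2$, the ratio between the sleeve-widths in the two cases is $\alpha_t$. For $t=1$, the hypothesis reads $\rho+\sigma<1$ and the Yes case has sleeve-width 0, so the hardness applies to every finite stretch.

## 4. FINDING HEAVY CYCLES

Formula (2) goes back to Diliberto and Straus [6]. To verify it, put $\phi(i)=R_i$ and $\phi(j)=-C_j$. The inequalities $|A_{i,j}-R_i-C_j|\le\lambda$ say that every arc $u\to u'$ has weight at most $\lambda+\phi(u)-\phi(u')$. This system of difference constraints is feasible exactly when no cycle has mean weight above $\lambda$.

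**LEMMA 4.1.** *The value $sw(I,J)$ can be computed in polynomial time. If it exceeds $(\alpha_t+\varepsilon)w$, a heavy cycle in $(I,J)$ can be found in polynomial time.*

PROOF. Karp's algorithm [8] finds a cycle of largest mean weight $\lambda=sw(I,J)/2$. Suppose $\lambda>(\alpha_t+\varepsilon)\tau$. If the cycle has at most $2h$ lines, it is heavy.

Otherwise take $2h$ consecutive lines of it. The first and last are of opposite kinds, so one more arc closes them into a cycle. To estimate its weight, subtract optimal profiles from $A$. All arc weights in $I\cup J$ then lie in $[-\lambda,\lambda]$, so every arc of the original cycle has weight exactly $\lambda$. The new cycle has mean weight at least
$$\frac{(2h-1)\lambda-\lambda}{2h}=\Big(1-\frac1h\Big)\lambda>\Big(\alpha_t+\frac\varepsilon2\Big)\tau,$$
because $(\alpha_t+\varepsilon)/h\le3/h\le\varepsilon/2$. □

## 5. REFERENCES

[1] R. Aharoni, R. Holzman, and M. Krivelevich. On a theorem of Lovász on covers in r-partite hypergraphs. *Combinatorica*, 16:149–174, 1996.

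[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199:339–355, 1994.

[3] A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696, 2018.

[4] Y. Cheng and G. Church. Biclustering of expression data. In *Proc. ISMB*, pages 93–103, 2000.

[5] M. Ciaperoni, A. Gionis, and H. Mannila. Sample and expand: discovering low-rank submatrices with quality guarantees. arXiv:2506.06456, 2025.

[6] S. P. Diliberto and E. G. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.*, 1:195–210, 1951.

[7] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. FOCS*, pages 538–545, 1995.

[8] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Math.*, 23:309–311, 1978.

[9] S. Khot. On the power of unique 2-prover 1-round games. In *Proc. STOC*, pages 767–775, 2002.

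[10] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *Proc. STOC*, pages 734–740, 1994.

[11] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

[12] A. A. Melkman and E. Shaham. Sleeved coclustering. In *Proc. KDD*, 2004.

[13] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:393–404, 1954.

[14] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[15] C. Procopiuc, M. Jones, P. Agarwal, and T. Murali. A Monte Carlo algorithm for fast projective clustering. In *Proc. SIGMOD*, pages 418–427, 2002.

[16] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. In *Proc. STOC*, pages 755–764, 2010.

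[17] E. Shaham, D. Sarne, and B. Ben-Moshe. Co-clustering of fuzzy lagged data. arXiv:1402.1500, 2014.

[18] O. Svensson. Hardness of vertex deletion and project scheduling. arXiv:1206.3408, 2012.

[19] H. Wang, W. Wang, J. Yang, and P. Yu. Clustering by pattern similarity in large data sets. In *Proc. SIGMOD*, pages 394–405, 2002.
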